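# Sharp Confidence Intervals for Directed Tree Approximations Without Pairwise Markov Assumptions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how accurately all pairwise directed information rates of a Markov network can be estimated from one trajectory. The confidence intervals behind robust directed tree approximation require a Doeblin mixing condition, and also that every pair of processes is Markov. We remove the second requirement. We then determine the coefficient of $\log m$ in the sample complexity of an $m$-node network, including its dependence on accuracy, alphabet size and mixing time. The only other term in the interval width is $n^{-1/(1+\kappa)+o(1)}$, where $n$ is the trajectory length and $\kappa$ is explicit and independent of the size and order of the network. Both terms have matching lower bounds. The parametric rate holds uniformly over network sizes if $\kappa<1$ and fails if $\kappa>1$.**

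## I. Introduction

Recordings of neural populations or financial markets contain many interacting time series, and a directed tree is a compact summary of their interactions. The best tree in Kullback-Leibler (KL) divergence is a maximum weight spanning tree with directed information weights [2]. With finite data, a guarantee for the tree calls for simultaneous confidence intervals on these weights.

Quinn, Etesami, Kiyavash and Coleman [1, Theorem 2] obtained such intervals for $m$ processes on $q$ letters; see also [3] and the recent survey [4]. They assume a Doeblin condition, with time scale $\tau$, and that every pair of processes is Markov of order $l$. Their half-width is $\delta=O(n^{-1/2+\epsilon})$, and their sample size is about $\tau^2q^{4l+2}\delta^{-2}\log m$. The pairwise assumption is restrictive, since parts of a Markov network usually have infinite memory [5].

This raises two problems: (a) finding intervals under the mixing condition alone, and (b) determining how narrow they can be. Suppose the network regenerates with probability $\lambda$ every $b$ steps. For (a), we obtain joint confidence $1-\rho$ with

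$$\delta=C\log q\,\sqrt{\frac{\tau\log(m/\rho)}{n}}+n^{-\frac1{1+\kappa}+o(1)},\qquad \tau\triangleq\frac b\lambda,\qquad \kappa\triangleq\frac{2b\log q}{\log\frac1{1-\lambda}},\tag{1}$$

where $C$ is absolute. For (b), we show that the order of the first term and the exponent of the second are optimal. In particular, the coefficient of $\log m$ falls to $\tau\delta^{-2}\log^2q$. In the setting of [1], the second term can be replaced by $O(n^{-1}\log n)$.

Among related works, [6] proves the asymptotic rate $n^{-1/2}$ for a fixed Markov pair with a Markov target. In [7], directed information is estimated through universal probability assignments. The recent paper [8] treats plug-in estimators for chains of unbounded memory under non-nullness, coupling and mixing conditions. For hidden Markov sources, the redundancy bound of [9] is quadratic in the number of hidden states, which here is $q^{ml}$. The finite-window method of [10] can avoid the state count, but its sample size is exponential in $1/\delta$. Our main new step is a KL cover of all functions of Doeblin chains whose size does not depend on the state space (Lemma 5).

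Section II fixes notation. Section III constructs the intervals and proves the lower bounds. Section IV applies the intervals to tree selection. Section V gives an example on which finite windows converge slowly.

## II. Setup

Let $\underline{\mathbf X}=\{\mathbf X_1,\dots,\mathbf X_m\}$, $m\ge2$, be a stationary network over $\mathsf X=\{0,\dots,q-1\}$, $q\ge2$, that is jointly Markov of some finite order $l$. We observe $\underline X_1^n$. Logarithms are natural. For two of the processes, the strictly causal directed information rate is

$$\mathrm I(\mathbf X\to\mathbf Y)\triangleq H(Y_1|Y_{\le0})-H(Y_1|X_{\le0},Y_{\le0}).\tag{2}$$

When the pair and $\mathbf Y$ are both Markov of order $l$, this is the quantity estimated in [1].

Given estimates $\widehat{\mathrm I}$, let $B_\delta$ be the event that all $m(m-1)$ of them are within $\delta$ of the true rates. Fix $0<\rho\le1/4$ and put $u\triangleq\log(m/\rho)$. As in [1], *graph sample complexity* means the growth of the required $n$ with $m$ at fixed $\delta$ and $\rho$.

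The letter $C$ denotes absolute constants. The constants $C_\epsilon,c_\epsilon>0$ depend only on $(q,b,\lambda,\epsilon)$.

## III. Confidence Intervals

Let $K$ be the transition matrix of the state $U_t\triangleq\underline X_{t-l+1}^t$, and let $\pi$ be its stationary law.

**Assumption 1.** *There are an integer $b\ge1$, a constant $0<\lambda\le1$ and a law $\phi$ such that $K^b(v,v')\ge\lambda\phi(v')$ for all states $v,v'$.*

This is [1, Assumption 2], which is written for the chain $(U_{t-1},\underline X_t)$ with parameter $d=b+2$. Define $\tau$ and $\kappa$ by (1), with $\kappa=0$ if $\lambda=1$.

We use the splitting construction [12]. Write $K^b=\lambda K_1+(1-\lambda)K_0$, where every row of $K_1$ is $\phi$ and $K_0$ is stochastic. Divide time into *frames* of $b$ steps. In each frame, toss an independent coin $c$ that equals 1 (heads) with probability $\lambda$. Draw the final state from $K_c$, and fill in the frame from its conditional law given the two endpoints.

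### A. Mixture estimator

Let $Z_t=(X_t,Y_t)\in\mathsf Z\triangleq\mathsf X^2$ be a function of $U_t$. We estimate $\bar H\triangleq H(Y_1|Z_{\le0})$. This covers both terms of (2), since $X$ may be taken constant. For a law $Q$ on $\mathsf Z^k$, define the causal loss

$$\ell_Q(z^k)\triangleq-\sum_{t=1}^k\log Q(y_t|z^{t-1}).$$

A *$k$-cover* of a class of processes is a finite set $\mathcal F_k$ of laws on $\mathsf Z^k$, each at least $\frac12q^{-2k}$ pointwise, such that every process in the class has $D(P_{Z_1^k}\|Q)\le4$ for some $Q\in\mathcal F_k$. With $N=\lfloor n/k\rfloor$, set

$$\bar Q\triangleq\frac1{|\mathcal F_k|}\sum_{Q\in\mathcal F_k}Q^{\otimes N},\qquad \widehat H\triangleq\frac{\ell_{\bar Q}(Z_1^{Nk})}{Nk}.\tag{3}$$

Estimating by the causal loss follows [7], and mixing over a KL cover follows [11].

Call a random variable $\xi$ *light* if $\mathbb Ee^\xi\le1$. Then $\mathbb P(\xi>x)\le e^{-x}$, so $\mathbb E\xi^+\le1$ and $\|\xi^+\|_2\le\sqrt2$.

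**Lemma 1.** *If $Z_1^k\sim P$ and $P\ll Q$, there are light $\xi_1,\xi_2$ such that, at $Z_1^k$,*

$$|\ell_Q-\ell_P|\le\log^+(P/Q)+\xi_1^++\xi_2^+.$$

*Proof.* Take $\xi_1=\ell_P-\ell_Q$ and $\xi_2=\ell_Q-\ell_P-\log(P/Q)$. Order the symbols as $y_1,x_1,y_2,x_2,\dots$. Then $Pe^{\xi_1}$ is the product of the conditionals of $Q$ for the $y$ symbols and those of $P$ for the $x$ symbols. For $Pe^{\xi_2}$ the roles are exchanged. Each product sums to at most one. □

Write $\beta\triangleq\tau\log q$, and let $G_k$ be the causal loss of $Z_1^k$ under its own law. Call $k$ *admissible* if $k=2^j\lceil\tau\rceil$ for an integer $j\ge0$. The next lemma controls $G_k$ without any lower bound on probabilities. Its bias bound passes through mutual information, as in [9], [10].

**Lemma 2.** *For admissible $k$,*

$$I(U_0;Z_1^k)\le5\beta,\qquad0\le\mathbb EG_k-k\bar H\le5\beta,\qquad\operatorname{Var}G_k\le C\beta k\log q.$$

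*Proof.* Start a second chain from an independent $U_0'\sim\pi$ and run it with the same coins. At the end $T$ of the first frame with a head, give both chains the same state, and keep them equal afterwards. The output $Z'_{\ge1}$ has the law of $Z_{\ge1}$ and is independent of $U_{\le0}$. Also $\mathbb ET=\tau$ and $\|T\|_2\le\sqrt2\,\tau$.

Let $\Sigma=(T,Z_1^T,Z_1'^{\,T})$. The weights $w(\Sigma)=(2q^4)^{-T}$ sum to at most one, and $-\log w(\Sigma)\le5T\log q$. Hence $H(\Sigma)\le5\beta$. Since $Z_1^k$ is a function of $(Z_1'^{\,k},\Sigma)$, we get $I(U_{\le0};Z_1^k)\le5\beta$. This proves the first claim. The second follows from

$$\mathbb EG_k-k\bar H=\sum_{t=1}^kI(Y_t;Z_{\le0}|Z_1^{t-1})\le I(Z_1^k;Z_{\le0}).$$

For the variance, let $\Pi=Z_{1-k}^0$. Write $G(Z|\cdot)$ for the causal loss of $Z_1^k$ under its conditional law given the indicated variables, and likewise $G(Z'|\cdot)$. Then

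$$G(Z|\Pi,\Sigma)=G(Z'|\Pi,\Sigma),\tag{4}$$

because the terms with $t\le T$ vanish and the later terms coincide. Moreover,

$$\log\frac{P(Z_1^k|\Pi,\Sigma)}{P(Z_1^k|\Pi)}\le\log\frac1{P(\Sigma|\Pi)}\le5T\log q+\log\frac{w(\Sigma)}{P(\Sigma|\Pi)},$$

and the last term is light. Lemma 1, applied conditionally on $(\Pi,\Sigma)$, gives $\|G(Z|\Pi)-G(Z|\Pi,\Sigma)\|_2\le C\beta$. The same holds for $Z'$. By (4), $\|G(Z|\Pi)-G(Z'|\Pi)\|_2\le C\beta$.

The loss of $Z_{1-k}^k$ is the loss of $\Pi$ plus $G(Z|\Pi)$. The loss of $\Pi$ and $G(Z'|\Pi)$ are independent copies of $G_k$. The standard deviations $\sigma_k$ of $G_k$ therefore satisfy

$$\frac{\sigma_{2k}}{\sqrt{2k}}\le\frac{\sigma_k}{\sqrt k}+\frac{C\beta}{\sqrt{2k}}.$$

Since $G_k\ge0$ and $G_k-k\log q$ is light, $\sigma_{\lceil\tau\rceil}\le C\beta$. Summing the geometric series gives $\sigma_k/\sqrt k\le C\beta/\sqrt\tau$. □

We use the following form of Bernstein's inequality [13, Theorem 3.4 and Proposition 3.4]. Consider a stationary finite Markov chain with total variation mixing time $t_{\rm mix}(1/4)\le4$. Let $f$ be a function of the state with values in $[0,M]$ and variance $\sigma^2$. With probability at least $1-2e^{-x}$, its values $f_1,\dots,f_N$ along the chain satisfy

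$$\Big|\sum_{j=1}^Nf_j-N\mathbb Ef\Big|\le C\big(\sigma\sqrt{Nx}+Mx\big).\tag{5}$$

**Lemma 3.** *Let $k\le n$ be admissible, let $\mathcal F_k$ cover $Z$, and let $x\ge1$. With probability at least $1-9e^{-x}$,*

$$|\widehat H-\bar H|\le C\left(\frac{\tau\log q}k+\frac{xk\log q+\log|\mathcal F_k|}n\right).\tag{6}$$

*Proof.* We first analyze one good element of the cover, and then compare it with the mixture. Choose $Q\in\mathcal F_k$ with $D(P_{Z_1^k}\|Q)\le4$. Put $\widetilde Q=Q^{\otimes N}$ and $\Delta=N\beta+xk\log q$.

The blocks $U_{(j-1)k}^{jk}$ form a stationary Markov chain. Its mixing time is at most 4, since $(1-\lambda)^{\lfloor k/b\rfloor}\le e^{-1/2}$ and $e^{-3/2}<1/4$.

Both $g=\ell_Q(Z_1^k)$ and $\log^+(P_{Z_1^k}/Q)$ lie in $[0,3k\log q]$. The latter has mean at most 5, because $\log(Q/P_{Z_1^k})$ is light. Its second moment is thus at most $15k\log q$. Lemma 1 gives $\mathbb E|g-G_k|\le7$ and $\|g-G_k\|_2^2\le Ck\log q$. By Lemma 2, $|\mathbb Eg-k\bar H|\le C\beta$ and $\operatorname{Var}g\le C\beta k\log q$. So (5) gives, outside probability $2e^{-x}$,

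$$|\ell_{\widetilde Q}(Z_1^{Nk})-Nk\bar H|\le C\Delta.\tag{7}$$

Let $\mathbf Z_j=Z_{(j-1)k+1}^{jk}$ and $\psi_j=\log^+[P(\mathbf Z_j|U_{(j-1)k})/Q(\mathbf Z_j)]$. This variable lies in $[0,3k\log q]$ and has mean at most $I(U_0;Z_1^k)+5\le C\beta$. By (5), $\sum_j\psi_j\le C\Delta$ outside probability $2e^{-x}$. The variable

$$\sum_{j=1}^N\log\frac{P(\mathbf Z_j|\mathbf Z_1,\dots,\mathbf Z_{j-1})}{P(\mathbf Z_j|U_{(j-1)k})}$$

is light, since the $j$th ratio has conditional mean at most one given $U_{\le(j-1)k}$. Let $P$ now denote the law of $Z_1^{Nk}$. Outside a further probability $e^{-x}$,

$$\log(P/\widetilde Q)\le C\Delta,\qquad\log(P/\bar Q)\le C\Delta+\log|\mathcal F_k|.$$

By Lemma 1, outside probability $4e^{-x}$, both $\ell_{\widetilde Q}$ and $\ell_{\bar Q}$ are then within $C\Delta+\log|\mathcal F_k|$ of $\ell_P$. Combine this with (7) and divide by $Nk\ge n/2$. □

### B. Covers for networks of arbitrary size

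When $b>1$, a head does not cut the output into independent parts, because the interior of its frame depends on both endpoints. We show instead that several heads force approximately low rank.

A *window* consists of $h$ frames. For a coin pattern $c\in\{0,1\}^h$ and a word $w\in\mathsf Z^{bh}$, let $M_{c,w}(v,v')$ be the probability of emitting $w$ and ending at $v'$, given $c$ and the initial state $v$. Column vectors carry the $\ell^\infty$ norm, row vectors the $\ell^1$ norm, and matrices the maximum absolute row sum norm.

**Lemma 4.** *Let $J,r\ge1$ be integers. If $c$ has more than $J$ heads, then $M_{c,w}$ is within $r^{-J/2}$ of a matrix of rank at most $Jr$.*

*Proof.* Cutting after each of the first $J+1$ heads gives $M_{c,w}=F_0F_1\cdots F_{J+1}$ with substochastic factors. For $i\le J$, the segment ends in a head, so $0\le F_i(v,v')\le\phi(v')$. All inner indices may therefore be restricted to the support of $\phi$.

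For $1\le i\le J$, the operator $F_i$ on $L^2(\phi)$ has kernel $F_i(v,v')/\phi(v')\in[0,1]$. Its squared singular values thus sum to at most one. Removing the $r$ largest leaves an operator $E_i$ of norm at most $r^{-1/2}$ on $L^2(\phi)$. By telescoping, as in the classical singular value inequality for products [14], $F_1\cdots F_J-E_1\cdots E_J$ has rank at most $Jr$.

Both $F_{J+1}:\ell^\infty\to L^2(\phi)$ and $F_0:L^2(\phi)\to\ell^\infty$ are contractions. Hence $M_{c,w}-F_0E_1\cdots E_JF_{J+1}$ is the required matrix. □

**Lemma 5.** *For all $\epsilon>0$ and $k\ge1$, the class of $\mathsf Z$-valued functions of stationary finite chains satisfying Assumption 1 has a $k$-cover with*

$$\log|\mathcal F_k|\le C_\epsilon k^{\kappa+\epsilon}.$$

*Proof.* We erase the rare long stretches with few heads, compress the other stretches by Lemma 4, and round the resulting matrices.

It suffices to achieve divergence 3 without the pointwise lower bound, since averaging with the uniform law costs at most $\log2$. Bounded $k$ is handled by rounding all probabilities up to multiples of $q^{-2k}$ and normalizing. So let $k$ be large in terms of $(q,b,\lambda,\epsilon)$. We cover the law of $k$ whole windows, which suffices by marginalization.

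*Parameters.* Assume $\epsilon<1$ and put $\eta=\epsilon/5$. Choose $J$ with $\eta J/2\ge\kappa+8$. Call a window *bad* if it has at most $J$ heads, and *good* otherwise. Let $V=q^{2bh}$ be the number of words of a window. A window is bad with probability $\gamma\le\binom hJ(1-\lambda)^{h-J}$. For $\lambda<1$ we have $(1-\lambda)^h=V^{-1/\kappa}$, and for $\lambda=1$ we have $\gamma=0$ once $h>J$. So we can fix $h>J$ with

$$\gamma\le\bar\gamma\triangleq V^{-1/(\kappa+\eta)}\le\tfrac12.$$

Set $L=\lfloor\log(k\log V)/\log(1/\bar\gamma)\rfloor$. Then

$$k\gamma^{L+1}\log V\le1,\qquad V^L\le(k\log V)^{\kappa+\eta}.\tag{8}$$

*Records.* The *record* of $k$ windows states which are good and lists their words, except that in each run of bad windows all words after the first $L$ are erased. There are at most $(3V)^k$ records. Let $p$ be their law.

Let $M_w^+$ and $M_w^-$ be the sums of $\mathbb P(c)M_{c,w}$ over good and bad patterns respectively, and let $M^-=\sum_wM_w^-$. Cut a record before each good window. This gives an initial bad run $\sigma_0$, possibly empty, followed by pieces $\sigma_1,\dots,\sigma_j$ with $0\le j\le k$. As in observable operator models [15],

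$$p(\sigma_0,\dots,\sigma_j)=\alpha_{\sigma_0}\Gamma_{\sigma_1}\cdots\Gamma_{\sigma_j}\mathbf 1,\tag{9}$$

where the factors have the forms

$$\alpha_\sigma=\pi M^-_{w_1}\cdots M^-_{w_a}(M^-)^{a'},\qquad\Gamma_\sigma=M_w^+M^-_{w_1}\cdots M^-_{w_a}(M^-)^{a'}.$$

Here $a\le L$, and $a'=0$ unless $a=L$.

Keep only the types $\sigma$ with $a+a'\le L'\triangleq\lceil6\log_2k\rceil$. Records containing any other type have total probability at most $k2^{-L'}\le k^{-5}$. By (8), the number of kept types is

$$S\le4V^{L+1}(L'+1)\le k^{\kappa+2\eta}.$$

The rows of $M^-$ sum to $\gamma$, and those of $\sum_wM_w^+$ sum to $1-\gamma$. Therefore

$$\Big\|\sum_\sigma\Gamma_\sigma\Big\|\le1,\qquad\Big\|\sum_\sigma\alpha_\sigma\Big\|\le\frac1{1-\gamma}\le2.\tag{10}$$

*Compression.* Apply Lemma 4 with $r=\lceil k^\eta\rceil$ to every good $M_{c,w}$. This changes each $\Gamma_\sigma$ into a matrix $\widetilde\Gamma_\sigma$ within $k^{-\kappa-8}$ of it. The ranges of all these matrices, together with $\mathbf 1$, lie in one subspace $\mathcal E$ of dimension $d\le V2^hJr+1\le C_\epsilon k^\eta$.

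By Auerbach's lemma [16] and the Hahn-Banach theorem, $\mathcal E$ has a basis $e_1,\dots,e_d$ of unit vectors with unit row vectors $e_i^*$ such that $e_i^*e_{i'}=\mathbf 1_{\{i=i'\}}$. The coordinates $e_i^*\widetilde\Gamma_\sigma e_{i'}$, $\alpha_\sigma e_i$ and $e_i^*\mathbf 1$ lie in $[-2,2]$. Round them to multiples of $k^{-\kappa-8}/d^2$ by adding multiples of $e_ie_{i'}^*$, $e_i^*$ and $e_i$ respectively. Each resulting factor is within $2k^{-\kappa-8}$ of the original factor in (9).

Let $\hat p$ be the value of (9) with these factors, and set it to zero on records with a discarded type. The rounded matrices map into $\mathcal E$, and the rounded terminal vector lies in $\mathcal E$. Hence $\hat p$ is determined by $d$ and the rounded coordinates, with no reference to the state space. The logarithm of the number of possible $\hat p$ is at most

$$C_\epsilon Sk^{2\eta}\log k\le C_\epsilon k^{\kappa+\epsilon}.$$

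*Error.* Put $\zeta=2Sk^{-\kappa-8}\le2k^{-6}$. Expand $\hat p-p$ in the perturbations, bound each perturbation by its entrywise absolute value, and sum over all sequences of kept types. By (10), records with $j$ pieces contribute at most $(2+\zeta)(1+\zeta)^{j+1}-2=O(k\zeta)$. Summing over $j\le k$ and adding the discarded records gives $\|\hat p-p\|_1\le k^{-3}$.

Let $R$ be the law on records proportional to $\hat p^+$ plus the uniform law. The normalizer is at most 3. Records with $\hat p<p/2$ have probability at most $2k^{-3}$, so

$$D(p\|R)\le\log6+2k^{-3}\log\big(3(3V)^k\big)\le2.$$

Define $Q$ by drawing a record from $R$, filling the erased words uniformly, and forgetting which windows are good. Under $p$, the expected number of erased words is at most $k\gamma^{L+1}$. The chain rule, data processing and (8) bound the divergence of the true law from $Q$ by $2+1=3$. □

We can now prove the main result.

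**Theorem 1.** *Under Assumption 1, for every $\epsilon>0$ there is an estimator with $\mathbb P(B_\delta)\ge1-\rho$ for*

$$\delta=C\log q\,\sqrt{\frac{\tau\log(m/\rho)}n}+C_\epsilon\,n^{-\frac1{1+\kappa}+\epsilon}.\tag{11}$$

*If every pair of processes lies in some set of $m_0$ processes that is jointly Markov of order $l$, there is an estimator for which the second term is replaced by $Cq^{m_0(l+1)}\log(q^{m_0}n)/n$.*

*Proof.* If $n<4\tau u$, output zero, since every rate lies in $[0,\log q]$. Otherwise apply (3) to each of the $m^2$ conditional entropies in (2). Use Lemma 3 with $x=\log(9m^2/\rho)\le3u$ and a union bound.

For (11), put $k^*=\min\{\sqrt{\tau n/u},\,2\tau n^{1/(1+\kappa)}\}\in[2\tau,n]$. Choose an admissible $k\in(k^*/2,k^*]$ and the cover from Lemma 5. Substitution in (6) gives (11).

For the second claim, put $A=q^{m_0}$. The law of $k$ symbols of the $m_0$ processes is specified by at most $2A^{l+1}$ conditional probabilities, with contexts of length at most $l$. Round these up to multiples of $1/(Ak)$ and normalize each conditional law. The true law is at most $(1+1/k)^k\le e$ times the rounded one. Passing to $Z$ and averaging with the uniform law gives a cover with $\log|\mathcal F_k|\le2A^{l+1}\log(Ak+1)$. Now use $k^*=\sqrt{\tau n/u}$. □

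**Remark 1.** The setting of [1, Theorem 2] is $m_0=2$. There the loss $n^\epsilon$ disappears, and the leading factor $q^{2l+1}\tau$ becomes $\sqrt\tau\log q$. In general, (11) shows that

$$n=C\tau\delta^{-2}\log^2q\,\log(m/\rho)+C_\epsilon\delta^{-1-\kappa-\epsilon}\tag{12}$$

samples suffice for $\delta\le1$. The cost of infinite memory is thus additive and independent of $m$, $l$ and $\rho$.

### C. Lower bounds

Let $\delta^*$ be the infimum of the $\delta$ for which some estimator has $\mathbb P(B_\delta)\ge1-\rho$ on every $m$-node network satisfying Assumption 1. The estimator may use all $m$ processes.

**Theorem 2.** *Let $\lambda<1$.*

*(i) If $m\ge3$ and $n\ge\tau u$, then $\delta^*\ge c_\lambda\log q\sqrt{\tau u/n}$. The constant $c_\lambda>0$ depends only on $\lambda$, and is absolute for $\lambda\le1/2$.*

*(ii) For every $\epsilon>0$, if $n\ge C_\epsilon$ and $m\ge4\log_qn$, then $\delta^*\ge c_\epsilon n^{-1/(1+\kappa)-\epsilon}$.*

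*Proof.* Put $\theta=(1-\lambda)^{1/b}$, so that $q^2=\theta^{-\kappa}$. We construct first-order networks with $K=(1-\theta)\mathbf 1\phi+\theta K'$ for a law $\phi$ and a stochastic $K'$. Then $K^b-\theta^bK'^b$ has identical nonnegative rows of mass $\lambda$, so Assumption 1 holds. Unused nodes are constant, and unused states move according to $\phi$.

*(i)* Use $M=\lfloor m/3\rfloor$ triples $(\mathbf S_i,\mathbf X_i,\mathbf Y_i)$, where the $X_{i,t}$ are i.i.d. uniform. At each time a common reset occurs with probability $1-\theta$. At a reset, the bits $S_{i,t}$ are redrawn independently from $\mathrm{Bern}(p_i)$, and otherwise they are unchanged. Set $Y_{i,t}=X_{i,t-1}$ if there is no reset and $S_{i,t}=1$. Otherwise draw $Y_{i,t}$ uniformly.

The rate $\mathrm I(\mathbf X_i\to\mathbf Y_i)$ is a function $f(p_i)$ of $p_i$ alone, and $\mathbf Y_i$ is i.i.d. uniform. Conditioning on whether a copy occurs gives $f(p)\le p\log q$. On the other hand,

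$$f(1/2)\ge I(X_{i,0};Y_{i,1})\ge\max\Big\{\frac\theta2\log q-\log2,\ \frac{\theta^2}8\Big\}\ge c_0\log q,\qquad c_0=\frac{(1-\lambda)^3}{24}.$$

The second entry of the maximum comes from Pinsker's inequality. For the last step, use the first entry if $\theta\log q\ge4\log2$ and the second otherwise, together with $\theta\ge1-\lambda$.

Divide $[c_0/2,1/2]$ into $J$ equal intervals. One of them, $[p,p']$, has

$$f(p')-f(p)\ge\frac{c_0\log q}{2J},\qquad D(\mathrm{Bern}(p')\|\mathrm{Bern}(p))\le\frac{(p'-p)^2}{p(1-p)}\le\frac1{c_0J^2}.$$

Let $P_0$ be the law of the sample when all parameters equal $p$, and let $P_i$ change only $p_i$ to $p'$. Revealing the resets, and using $1-\theta\le1/((1-\lambda)\tau)$, gives

$$D(P_i\|P_0)\le\frac{1+n(1-\theta)}{c_0J^2}\le\frac{2n}{(1-\lambda)c_0\tau J^2}.\tag{13}$$

Suppose $\delta<c_0\log q/(4J)$ is achievable. Let $E_i$ be the event that triple $i$ is the only one whose estimate exceeds $(f(p)+f(p'))/2$. Then $P_i(E_i)\ge3/4$ for all $i$, and $P_0(E_i)\le\rho/M$ for some $i$. For that $i$, data processing gives

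$$D(P_i\|P_0)\ge\tfrac34\log(M/\rho)-\log2\ge u/12.$$

This contradicts (13) when $J=\lceil5\sqrt{n/((1-\lambda)c_0\tau u)}\,\rceil$, which proves (i).

*(ii)* We place an unknown table of probabilities at the end of rare long runs, and then apply moment matching, as in [17].

*Construction.* Fix an integer $r\ge4$, and let $L$ be a large multiple of $r$. An age $A_t\in\{0,\dots,L\}$ increases by one with probability $\theta$ and otherwise resets to 0. From $L$ it always resets. Its stationary mass at $L$ is $\pi_L\in[(1-\theta)\theta^L,\theta^L]$.

Let $X_t$ be i.i.d. uniform. Let $Y'_t$ equal 0 at ages below $2r$, equal 1 at ages $2r,3r,\dots,L$, and be independent and uniform at the other $F=(L-2r)(1-1/r)$ ages. The symbols of $X$ and $Y'$ at these $F$ ages form the *context* $(x,y)\in\mathsf X^F\times\mathsf X^F$ of a completed run.

Fix a table $p_{x,y}\in[0,\theta]$. If $A_{t-1}=L$, draw the *extra bit* $Y_t\sim\mathrm{Bern}(p_{x,y})$, using the context just completed. Otherwise set $Y_t=Y_t'$.

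The network consists of $\mathbf X$, $\mathbf Y$, and nodes storing the age and the context so far. It needs at most $4L$ nodes. From any state, with probability at least $1-\theta$, it moves to age 0 with an empty context, $Y=0$ and a fresh $X$. So $K$ has the required form.

*The rate.* We claim that $A_t=L$ exactly when $Y_{t-L+1}^t$ has zeros in positions $1,\dots,2r-1$ and ones in positions $2r,3r,\dots,L$. Necessity is clear. Conversely, consider the one in position $2r$. It is not an extra bit, since an extra bit follows a one. Its age cannot exceed $2r$, since a one would then occur among the previous $r$ symbols. So its age is $2r$. A first reset after that position, within the word, would force a zero at the next prescribed position. This proves the claim.

The same claim holds for $Y'$. Hence $Y'_{\le0}$ is a function of $Y_{\le0}$. Also $(X_{\le0},Y_{\le0})$ is a function of $Y'_{\le0}$ and of randomness independent of $\mathbf Y'$. On $\{A_0\ne L\}$, the laws of $Y_1$ given $Y_{\le0}$ and given $(X_{\le0},Y_{\le0})$ therefore both equal the law of $Y_1'$ given $Y'_{\le0}$. On $\{A_0=L\}$ the context is uniform, and its $x$ part is independent of $Y_{\le0}$. With $\mathsf h$ the binary entropy, this gives

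$$\mathrm I(\mathbf X\to\mathbf Y)=\pi_L\Big[\operatorname{avg}_y\mathsf h\big(\operatorname{avg}_xp_{x,y}\big)-\operatorname{avg}_{x,y}\mathsf h(p_{x,y})\Big].\tag{14}$$

*Two priors.* Since $\mathsf h$ is not a polynomial on $[0,\theta]$, it has a nonzero divided difference of order $r$ there. Normalizing the positive and negative coefficients gives laws $\mu_0,\mu_1$ on $[0,\theta]$. Their moments agree up to order $r-1$, and their means of $\mathsf h$ differ by some $\omega>0$.

Draw the table entries i.i.d. from $\mu_0$ or from $\mu_1$. By (14) and the law of large numbers, $\mathrm I(\mathbf X\to\mathbf Y)/\pi_L$ converges in probability as $L\to\infty$. The two limits differ by $\omega$.

Reveal all of $(\mathbf A,\mathbf X,\mathbf Y')$, whose law does not depend on the table. The remaining data are the extra bits at times $1,\dots,n$. Their expected number is at most $n\theta^L$, and given the ages their contexts are i.i.d. uniform. If no context occurs $r$ times, the bits have the same conditional law under both priors. By Markov's inequality and a union bound, the total variation distance between the two laws of the data is at most

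$$\frac1{100}+\frac{(100n\theta^L)^r}{q^{2F(r-1)}}.$$

Let $L$ be the smallest multiple of $r$ making this at most $1/50$. With $\kappa'=\kappa(1-1/r)^2$, the quantity $\theta^L$ is then within constant factors of $n^{-1/(1+\kappa')}$. Also $L\le\frac89\log_qn+O(1)$, so $4L\le m$ for large $n$.

An estimator with $\delta\le\omega\pi_L/4$ would identify the prior with error at most $1/4+o(1)$ under each. This contradicts the distance bound. Taking $r$ large in terms of $\epsilon$ finishes the proof. □

**Remark 2.** Let $\lambda\le1/2$, and let $\delta$ be at most a small absolute multiple of $\log q$. For all sufficiently large $m$, (12) and Theorem 2(i) show that the graph sample complexity is

$$\Theta\big(\tau\,\delta^{-2}\log^2q\,\log(m/\rho)\big),$$

with absolute constants. Values $n<\tau u$ are excluded because $\delta^*$ is nonincreasing in $n$.

**Remark 3.** Fix $q$, $b$, $\rho$ and $\lambda<1$, and let $4\log_qn\le m\le n^{O(1)}$. Theorems 1 and 2 give

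$$\delta^*=n^{-1/\max\{2,\,1+\kappa\}+o(1)}.$$

The transition at $\kappa=1$ occurs when $1-\lambda=q^{-2b}$. For $\kappa<1$ we have the exact order $\sqrt{u/n}$. For $\kappa\ge1$ we do not determine the factor $n^{o(1)}$.

## IV. Algorithms

The intervals fit directly into the minimax framework of [1]. Let $\mathcal S$ be the product of the intervals $[\widehat{\mathrm I}-\delta,\widehat{\mathrm I}+\delta]$. For $s\in\mathcal S$, the regret of a directed spanning tree is the amount by which its weight under $s$ falls short of the best tree's. The robust tree $T_{\rm rob}$ minimizes the maximum regret over $\mathcal S$. The midpoint tree $T_{\rm mid}$ maximizes the estimated weight and is found by Edmonds' algorithm [18].

**Corollary 1.** *Under Assumption 1, with $\delta$ as in Theorem 1 and probability at least $1-\rho$, both $T_{\rm rob}$ and $T_{\rm mid}$ have true weight within $2(m-1)\delta$ of the optimum.*

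*Proof.* Over $\mathcal S$, the weight of any tree differs from its midpoint weight by at most $(m-1)\delta$. The maximum regret of $T_{\rm mid}$, and hence that of $T_{\rm rob}$, is therefore at most $2(m-1)\delta$. On $B_\delta$, the true weights belong to $\mathcal S$. □

These guarantees concern sample size only. The estimator (3) sums over a cover that can be exponentially large, and we do not claim a polynomial running time. As in [1], the mixing parameters are assumed known.

## V. Example

Let $R_t$ be i.i.d. fair bits and let $X_t=R_t\oplus R_{t-1}$. Independently at each time, let $Y_t=R_{t-1}$ with probability $\eta$, and let $Y_t$ be an erasure symbol otherwise. The network $(\mathbf R,\mathbf X,\mathbf Y)$ is first-order Markov. It satisfies Assumption 1 with $q=3$, $b=2$ and $\lambda=1$.

The process $\mathbf Y$ is i.i.d. A window of the joint past determines $R_0$ if it contains an unerased $Y$, and is independent of $R_0$ otherwise. Hence

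$$\mathrm I(\mathbf X\to\mathbf Y)=\eta\log2,\qquad I(Y_1;X_{1-k}^0|Y_{1-k}^0)=\eta\big(1-(1-\eta)^k\big)\log2.$$

The second quantity is the limit of the order-$k$ plug-in estimator of [1]. For $\eta=1/(k+1)$, it misses the rate by at least $\log2/(e(k+1))$. Making this bias at most $\delta$ for all $\eta$ requires $k=\Omega(1/\delta)$, and so a table of size exponential in $1/\delta$. Here $\kappa=0$, and Theorem 1 gives half-width $O(n^{-1/2})$ uniformly in $\eta$.
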